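\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper, total={6.3in, 8.8in}]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}

\title{The Latent Dimension That Deep Sets Need to Approximate Linearized Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine, up to a logarithmic factor, how many pooled features a deep set needs in order to reproduce the linearized optimal transport (LOT) embedding of point clouds in dimension $d\geq2$. For any $m$ features, we construct two distributions with the same pooled features whose optimal transport maps are at $L^2$-distance at least $cm^{-1/(2d)}$. Such pairs exist in every Wasserstein ball. When the reference measure is uniform on a convex body, we also show that a soft histogram achieves error $Cm^{-1/(2d)}\sqrt{\log m}$. Accuracy $\epsilon$ therefore costs about $\epsilon^{-2d}$ features. This is the square of the number needed for the Wasserstein-2 distance that LOT is meant to approximate. Earlier results place the cost between $\epsilon^{-d}$ and $\epsilon^{-3d}$. On shifts and scalings of a template, $d+1$ features give the embedding exactly, and our lower bound shows that perturbations of any fixed positive size bring back the full cost.
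\end{abstract}

\section{Introduction}

We study the problem of representing probability measures $\mu$ on $\R^d$, or point clouds sampled from them, by vectors that retain their geometry. A deep set \cite{DeepSets} averages a feature map $\phi:\R^d\to\R^m$ over the cloud and passes the result to a readout $\rho$. The linearized optimal transport (LOT) embedding instead represents $\mu$ by the optimal transport (OT) map $T_\sigma^\mu$ from a fixed reference measure $\sigma$. The first representation takes one pass over the data, while the second takes one transport problem per cloud.

Mahan, Moosm\"uller and Cloninger \cite{DSLOT} accept this extra cost and train an input-convex neural network (ICNN) for each cloud. They show that the resulting embedding approximates Wasserstein-2 distances between shifts and scalings of a template, and note that the guarantee tolerates small perturbations. They point out that a deep set comes with no comparable guarantee. It is natural to ask whether their construction can be improved by removing the per-cloud training. Could one deep set, with well-chosen features, output the transport map of every cloud?

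On exact shifts and scalings it can, because the mean and second moment identify the cloud. We show that the situation changes once perturbations are allowed. On any Wasserstein ball, a deep set that approximates the LOT embedding to accuracy $\epsilon$ must have latent dimension $m\geq c\epsilon^{-2d}$, however large the networks $\phi$ and $\rho$ are. We also prove that $m=O(\epsilon^{-2d}\log^d(1/\epsilon))$ is enough, so the exponent is sharp.

Two comparisons explain the size of this cost. First, $O(\epsilon^{-d})$ pooled features determine the measure itself to Wasserstein accuracy $\epsilon$. For a deep set, the linearized distance is thus quadratically harder than the original one. Second, an ICNN with $O(\epsilon^{-d})$ neurons approximates any one transport map to accuracy $\epsilon$ \cite{ParkKim}. Replacing the per-cloud network by pooling therefore squares the size of the representation.

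The lower bound comes from a perturbation on a slab of thickness $h\asymp m^{-1/d}$. Given the features, we find a slab on which the perturbation can be hidden by adding a correction. We then build a measure whose transport map reacts to the perturbation by an amount of order one on a set of mass $h$. The difficulty is that the correction is dictated by the features and can have mass of order $\sqrt h$, far more than the perturbation it hides. We absorb it through a partial transport problem and show that it barely reaches the sensitive region.

\subsection{Related Work}

Lower bounds on the latent dimension of deep sets have mostly concerned universality on sets of a given size \cite{Wagstaff,Syed}. For clouds of $n$ points, $2nd+1$ features give an injective embedding \cite{Amir}. An exponential separation from architectures with pairwise interactions, for analytic activations, is proved in \cite{ZweigBruna}. We fix one function, the LOT embedding, and seek its approximation rate over clouds of all sizes. The closest work in this setting is \cite{ChenWang}, which uses soft histograms to approximate Wasserstein distances with a latent dimension independent of the cloud size. Our upper bound uses the same type of feature.

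Histogram bounds transfer to transport maps through stability estimates. The H\"older exponent of the LOT embedding was shown to be at least $\frac2{15}$ in \cite{MDC} and at least $\frac16$ in \cite{DM}. The sharp exponent for $W_2$ is now known to be $\frac13$ \cite{OpenAI,LM}, which gives an error of order $m^{-1/(3d)}$ for deep sets. In the other direction, a dimension count gives a lower bound of order $m^{-1/d}$. We improve both exponents to $\frac1{2d}$, using the stability theorem for potentials in \cite{LM} for the upper bound. Our lower bound places a thin cell between two large ones, a choice prompted by the three-atom sharpness example reported in \cite{OpenAI}. Such an example cannot itself give a lower bound here, since finitely many moments determine a measure with three atoms.

Several of our tools are classical. The averaging argument that selects the slab goes back to Ismagilov \cite{Ismagilov}; see \cite{SiegelXu} for related lower bounds for ridge functions. The use of an auxiliary point in partial transport follows Caffarelli and McCann \cite{CM}. The decay of level sets in our upper bound is in the spirit of the John--Nirenberg inequality \cite{JN}.

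\section{Background: Optimal Transport}

Throughout, $d\geq2$, $\lambda$ is the Lebesgue measure, $B(x,r)$ is a closed ball, and $B=B(0,1)$. We equip the set $\PC(B)$ of probability measures on $B$ with the Wasserstein-2 distance
\begin{equation*}
 W_2(\mu,\nu)^2=\inf_{\pi\in\Pi(\mu,\nu)}\int|y-y'|^2\,d\pi(y,y'),
\end{equation*}
where $\Pi(\mu,\nu)$ is the set of couplings. This distance metrizes weak convergence on $\PC(B)$. The reference measure $\sigma$ always has a finite second moment and satisfies $\sigma\ll\lambda$. We write $\|\cdot\|_\sigma$ for the norm of $L^2(\R^d,\sigma)$ and $\psi^*$ for the convex conjugate of $\psi$. The positive constants $c,C$ may change from line to line, and never depend on $m$, $h$ or the features.

By Brenier's theorem \cite{Brenier}, there is a $\sigma$-a.e.\ unique gradient of a convex function that pushes $\sigma$ to $\mu$, and it is the OT map $T_\sigma^\mu$. In particular, if $\psi$ is convex and Lipschitz, then $\nabla\psi$ is the OT map to $(\nabla\psi)_\sharp\sigma$.

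\subsection{Stability of the LOT Embedding}

The LOT embedding and the associated distance are
\begin{equation*}
 F_\sigma(\mu)=T_\sigma^\mu,\qquad W_{2,\sigma}^{\mathrm{LOT}}(\mu,\nu)=\|T_\sigma^\mu-T_\sigma^\nu\|_\sigma .
\end{equation*}
The embedding is continuous on $\PC(B)$ (Corollary 5.23 in \cite{Villani}). Translating or dilating $\sigma$ does not change the joint law of $(T_\sigma^\mu,T_\sigma^\nu)$, so we may normalize $\sigma$ by these operations.

We call $\sigma$ \textit{locally regular} if its density is bounded above and below by positive constants on some ball. We call it \textit{regular} if it is supported on a convex body $\Omega$, on which its density is log-concave and bounded above and below by positive constants. Gaussians are locally regular, and uniform measures on convex bodies are regular. We will use the following estimate.

\begin{theorem}\label{thm:LM}
(Theorem 1.4 in \cite{LM}) Let $\sigma$ have a log-concave density on a convex body $\Omega\subset B(x_0,R)$. For convex functions $\psi_0,\psi_1$ with gradients in $L^2(\R^d,\sigma)$,
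\begin{equation*}
 \operatorname{Var}_\sigma(\psi_1-\psi_0)\leq4R^2\,W_2\big((\nabla\psi_0)_\sharp\sigma,(\nabla\psi_1)_\sharp\sigma\big)^2 .
\end{equation*}
\end{theorem}

We also need a standard way to pass from potentials to maps. If $\sigma$ is regular and $u$ is a difference of two convex 1-Lipschitz functions on $\Omega$, then
\begin{equation}\label{eq:interp}
 \|\nabla u\|_\sigma^2\leq C\|u\|_{L^\infty(\Omega)}.
\end{equation}
Indeed, on a segment parallel to a coordinate axis, $|u'|\leq2$ and $u'$ has total variation at most $4$. Integration by parts gives $\int(u')^2\leq8\|u\|_\infty$ on this segment, and \eqref{eq:interp} follows from Fubini's theorem.

\section{Transport Maps under Small Changes of the Target}

We first consider changes that move every point by at most $h$. For these, the exponent $\frac13$ improves to $\frac12$ up to a logarithm.

\begin{proposition}\label{prop:upper}
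Let $\sigma$ be regular and $0<h\leq\frac12$. If $\mu,\nu\in\PC(B)$ have a coupling under which $|y-y'|\leq h$ almost surely, then
\begin{equation*}
 \|T_\sigma^\mu-T_\sigma^\nu\|_\sigma^2\leq Ch\log(1/h).
\end{equation*}
\end{proposition}

\begin{proof}
Normalize so that $\Omega\subset B$. By sampling from the coupling and using the continuity of $F_\sigma$, we may assume that $\mu=\frac1N\sum_i\delta_{y_i}$ and $\nu=\frac1N\sum_i\delta_{y_i'}$ with $|y_i-y_i'|\leq h$.

For $\theta\in[0,1]^N$, let $y_i^\theta=(1-\theta_i)y_i+\theta_iy_i'$. Let $\psi_\theta$ be the Brenier potential of $\frac1N\sum_i\delta_{y_i^\theta}$ with $\int\psi_\theta\,d\sigma=0$, and put
\begin{equation*}
 c_i(\theta)=\min_{x\in\Omega}\big(\psi_\theta(x)-\langle x,y_i^\theta\rangle\big),\qquad \ell_i^\theta(x)=\langle x,y_i^\theta\rangle+c_i(\theta).
\end{equation*}
Then $\psi_\theta=\max_i\ell_i^\theta$ on $\Omega$. Up to a null set, $\Omega$ splits into sets $C_i^\theta$ of mass $1/N$ on which $\psi_\theta=\ell_i^\theta$; coinciding atoms share their cell. The potentials are 1-Lipschitz and depend continuously on $\theta$ in $L^2$ by Theorem \ref{thm:LM}. They therefore depend continuously on $\theta$ in the uniform norm, and each $c_i$ is continuous. For any $\theta,\theta'$ we have
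\begin{equation}\label{eq:affine}
 \ell_i^{\theta'}-\ell_i^\theta\leq c_i(\theta')-c_i(\theta)+h\quad\text{on }\Omega,
\end{equation}
and hence
\begin{equation}\label{eq:cell}
 \psi_{\theta'}-\psi_\theta\leq c_i(\theta')-c_i(\theta)+h\quad\text{on }C_i^{\theta'}.
\end{equation}

Let $u=\psi_\one-\psi_\zero$ and $p(s)=\sigma(u>s)$. We claim that
\begin{equation}\label{eq:decay}
 p(s)\leq\tfrac14\quad\Longrightarrow\quad p(s+13h)\leq\tfrac13p(s).
\end{equation}
Fix $s$ with $p(s)\leq\frac14$. By Brouwer's fixed point theorem, there is a $\theta\in[0,1]^N$ such that, with $\Delta_i=c_i(\one)-c_i(\theta)$,
\begin{equation*}
 \theta_i=\min\big\{1,\,(\Delta_i-s-6h)_+/h\big\}\qquad\text{for all }i.
\end{equation*}
Let $\alpha$ be the fraction of indices with $\theta_i>0$. We bound $\alpha$ and $\max_i\Delta_i$ in turn.

\begin{enumerate}[label=(\alph*)]
\item The targets of $\psi_\theta$ and $\psi_\zero$ are at squared $W_2$-distance at most $\alpha h^2$. Theorem \ref{thm:LM} and Chebyshev's inequality give
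\begin{equation}\label{eq:cheb}
 \sigma(|\psi_\theta-\psi_\zero|>4h)\leq\alpha/4.
\end{equation}
If $\theta_i>0$, then $\Delta_i>s+6h$, so either $c_i(\one)-c_i(\zero)>s+h$ or $c_i(\zero)-c_i(\theta)>5h$. By \eqref{eq:cell}, the first case implies $u>s$ on $C_i^\zero$, and the second implies $\psi_\theta-\psi_\zero<-4h$ on $C_i^\theta$. Thus $\alpha\leq p(s)+\alpha/4$, that is, $\alpha\leq\frac43p(s)<1$.

\item Suppose that $\Delta=\max_i\Delta_i>s+8h$, and let $M$ be the set of maximizing indices. For $i\in M$ we have $\theta_i=1$ and $\ell_i^\one-\ell_i^\theta=\Delta$. Since $\alpha<1$, some index lies outside $M$. For $j\notin M$, either $\theta_j=1$ and $\ell_j^\one-\ell_j^\theta=\Delta_j<\Delta$, or $\theta_j<1$ and \eqref{eq:affine} gives $\ell_j^\one-\ell_j^\theta\leq s+8h<\Delta$. Set
\begin{equation*}
 H^\theta=\max_{i\in M}\ell_i^\theta-\max_{j\notin M}\ell_j^\theta,
\end{equation*}
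and define $H^\one$ likewise. Then $H^\one\geq H^\theta+\delta$ on $\Omega$ for some $\delta>0$, so
\begin{equation*}
 \frac{|M|}N\leq\sigma(H^\theta\geq0)\leq\sigma(H^\theta>-\delta)\leq\sigma(H^\one>0)\leq\frac{|M|}N.
\end{equation*}
As $0<|M|<N$, the continuous function $H^\theta$ takes values in both $[0,\infty)$ and $(-\infty,-\delta]$ on $\Omega$, while $\sigma(-\delta<H^\theta<0)=0$. This is impossible because $\Omega$ is connected and is the support of $\sigma$. Hence $\max_i\Delta_i\leq s+8h$.
\end{enumerate}

By (b) and \eqref{eq:affine}, $\psi_\one-\psi_\theta\leq s+9h$ on $\Omega$. So $u>s+13h$ implies $\psi_\theta-\psi_\zero>4h$, and \eqref{eq:decay} follows from \eqref{eq:cheb} and (a).

Theorem \ref{thm:LM} also gives $p(4h)\leq\frac14$, so $p(4h+13kh)\leq3^{-k}$ for all integers $k\geq0$. On the other hand, $u$ is 2-Lipschitz and $\sigma(B(x,h))\geq ch^d$ for $x\in\Omega$, so $p(\max u-3h)\geq ch^d$. It follows that $\max u\leq Ch\log(1/h)$. Exchanging $\mu$ and $\nu$ bounds $-\min u$ in the same way, and \eqref{eq:interp} completes the proof.
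\end{proof}

\subsection{Making Room for a Perturbation}

To subtract a signed perturbation from a target measure, we need the target to dominate it. The next lemma arranges this by raising a given potential, and it keeps track of where the potential changes.

\begin{lemma}\label{lem:room}
Let $\psi_0:\R^d\to\R$ be convex and Lipschitz, and let $\xi$ be a nonnegative measure on $B$ with $0<\xi(B)<1$. There are a convex 1-Lipschitz function $\chi$ and a Borel set $Z$ such that $\psi=\max\{\psi_0,\chi\}$ and $E=\{\psi>\psi_0\}$ satisfy:
\begin{enumerate}[label=(\roman*)]
\item $(\nabla\psi)_\sharp\sigma\geq\xi$;
\item $(\nabla\psi)_\sharp(\sigma|_E)\leq\xi|_Z$;
\item if $\psi_0$ is differentiable at $x$ and $\nabla\psi_0(x)\in Z$, then $x\in E$.
\end{enumerate}
\end{lemma}

\begin{proof}
Add an isolated point $*$ to $B$. Among couplings of $\sigma$ and $\xi+(1-\xi(B))\delta_*$, maximize the integral of the function $S$ given by $S(x,y)=\langle x,y\rangle$ for $y\in B$ and $S(x,*)=\psi_0(x)$. This function is continuous and $|S(x,y)|\leq C(1+|x|)$. Kantorovich duality (Theorem 5.10 in \cite{Villani}) gives an optimal coupling $\pi$ and a function $f:B\cup\{*\}\to\R\cup\{+\infty\}$ such that
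\begin{equation*}
 \psi(x)=\sup_{y'}\big(S(x,y')-f(y')\big)
\end{equation*}
is finite and is attained at $y'=y$ for $\pi$-a.e.\ $(x,y)$. Since $*$ has positive mass, we may normalize $f(*)=0$. Then $\psi=\max\{\psi_0,\chi\}$, where $\chi(x)=\sup_{y\in B}(\langle x,y\rangle-f(y))$ is finite, convex and 1-Lipschitz.

For $\pi$-a.e.\ $(x,y)$ with $y\in B$ we have $y\in\partial\psi(x)$, and hence $y=\nabla\psi(x)$ because $\sigma\ll\lambda$. This proves (i). Almost no point of $E$ is sent to $*$, so $(\nabla\psi)_\sharp(\sigma|_E)\leq\xi$. Let $Z=\{\psi^*<\psi_0^*\}$. If $x\in E$ and $y=\nabla\psi(x)$, then
\begin{equation*}
 \psi^*(y)=\langle x,y\rangle-\psi(x)<\langle x,y\rangle-\psi_0(x)\leq\psi_0^*(y),
\end{equation*}
which proves (ii). If $y=\nabla\psi_0(x)\in Z$, then $\psi(x)\geq\langle x,y\rangle-\psi^*(y)>\langle x,y\rangle-\psi_0^*(y)=\psi_0(x)$, which proves (iii).
\end{proof}

\subsection{A Potential with a Thin Cell}

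Let $q(t)=t^2/2$ for $|t|\leq2$ and $q(t)=2|t|-2$ otherwise. Define the convex function
\begin{equation*}
 G(s,t)=\max\{4|s|,\ 8+q(s)+q(t)\}
\end{equation*}
and the rectangles $R=[-7,7]\times[-3,3]$ and $A=[6,7]\times[-3,3]$. The gradient of $G$ takes values in $\{(\pm4,0)\}\cup[-2,2]^2$. It equals $(4,0)$ on $A$ and equals $(s,t)$ on $(-2,2)^2$. No other point is mapped into $(-2,2)^2$.

The following lemma says that a convex function which rises above $G$ on $R$ cannot do so with large slopes alone. The exponent $\frac23$ is chosen so that the weight is square integrable on the line.

\begin{lemma}\label{lem:planar}
Let $N\geq7$ and $R_N=[-N,N]\times[-4,4]$. Let $F:\R^2\to\R$ be convex. Assume that on $R_N$ it is 4-Lipschitz in $s$ and satisfies $F\geq G$ and $F(0,t)\leq N$. Then, for an absolute constant $C_1$,
\begin{equation*}
 \lambda\big(\{F>G\}\cap R\big)\leq C_1\int_{\{F>G\}\cap R_N}(1+|\partial_tF|)^{-2/3}\,ds\,dt.
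\end{equation*}
\end{lemma}

\begin{proof}
Write $w=1+|\partial_tF|$. The claim is immediate if $|\partial_tF|\leq1000$ a.e.\ on $R$. Otherwise, after reflecting $t$ if necessary, $\partial_tF(s_0,t_0)>1000$ at some point of $R$. Since $F(s_0,t_0)\geq0$, convexity gives $F(s_0,t)\geq500$ for $t\in[\frac72,4]$, and so $p(t)=F(0,t)\geq400$ on this interval. Consider
\begin{equation*}
 D=\{(s,t):\tfrac72\leq t\leq4,\ |s|\leq p(t)/16\}\subset R_N.
\end{equation*}
On $D$ we have $\frac34p\leq F\leq\frac54p$ and $G\leq4|s|+14\leq\frac14p+14$. Hence $F>G$ and $F\geq1+|s|$ on $D$, and $\int_DF^{-1}\geq\frac1{20}$.

For fixed $s$, the convex function $F(s,\cdot)$ has at most two intervals of monotonicity. Changing variables on each of them gives
\begin{equation*}
 \int_{\{t:(s,t)\in D\}}wF^{-5/2}\,dt\leq\tfrac12(1+|s|)^{-5/2}+2\int_{1+|s|}^\infty r^{-5/2}\,dr\leq2(1+|s|)^{-3/2}.
\end{equation*}
Thus $\int_DwF^{-5/2}\leq8$. By H\"older's inequality,
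\begin{equation*}
 \frac1{20}\leq\int_DF^{-1}\leq\Big(\int_Dw^{-2/3}\Big)^{3/5}\Big(\int_DwF^{-5/2}\Big)^{2/5}.
\end{equation*}
So $\int_Dw^{-2/3}$ is bounded below by a positive absolute constant, while $\lambda(R)=84$.
\end{proof}

We now compress $G$ into a strip. The \textit{parameters} of the construction are numbers $0<h\leq\frac14$ and $|b|\leq\frac12$, together with an orthonormal coordinate system, in which we write $x=(x_1,x_2,x'')$. The variable $x''$ is absent when $d=2$. Define
\begin{equation*}
 \Gamma(x)=bx_2+hG(x_1/h,x_2)+\sum_{j\geq3}q(x_j).
\end{equation*}
This function is convex and $3\sqrt d$-Lipschitz, with $0\leq\Gamma(0)\leq2$. On $Q_0=(-2h,2h)\times(-2,2)^{d-1}$ its gradient is
\begin{equation*}
 \nabla\Gamma(x)=(x_1/h,\ b+hx_2,\ x'').
\end{equation*}
This is a volume-preserving bijection from $Q_0$ onto the box
\begin{equation*}
 Y_0=(-2,2)\times(b-2h,b+2h)\times(-2,2)^{d-2},
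\end{equation*}
and $\nabla\Gamma$ maps no other point into $Y_0$. Note that $Q_0$ is thin in the first coordinate, while $Y_0$ is thin in the second.

Fix a nonzero function $\eta$ with $|\eta|\leq1$ which is the $d$-th derivative of a smooth function supported in $[-1,1]$. The perturbation associated with the parameters is
\begin{equation}\label{eq:g}
 g(y)=\one_B(y)\,\eta\big((y_2-b)/h\big).
\end{equation}
It vanishes outside $Y_0$, and $ch\leq\|g\|_{L^2}^2\leq Ch$. We show that every perturbation close to $g$ in $L^2$ has a large effect on some transport map. The function $\Lambda$ below will let us insert the construction into a given template.

\begin{proposition}\label{prop:lower}
Assume that the density of $\sigma$ lies in $[c_0,C_0]$ on $B(0,5\sqrt d)$, with $c_0>0$. Let $\Lambda$ be a maximum of finitely many affine functions whose slopes have norm greater than $4\sqrt d$, or let $\Lambda=-\infty$. Assume that $\Lambda<\Gamma$ on $B(0,5\sqrt d)$ for all parameters, and put $\psi_0=\max\{\Gamma,\Lambda\}$.

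There are constants $\kappa,c,C>0$, independent of the parameters, with the following property. If $h\leq c$ and $v\in L^2(B)$ satisfies
\begin{equation*}
 \int v\,d\lambda=0,\qquad\|v-g\|_{L^2}\leq c\sqrt h,
\end{equation*}
then there are probability measures $\mu,\nu$ with $\mu-\nu=\kappa v\lambda$ and
\begin{equation}\label{eq:jump}
 \sigma\big(|T_\sigma^\mu-T_\sigma^\nu|>c\big)\geq ch.
\end{equation}
Both measures are concentrated on the union of $B(0,3\sqrt d)$ and the slopes of $\Lambda$, and both are within $C\sqrt h$ of $(\nabla\psi_0)_\sharp\sigma$ in total variation.
\end{proposition}

\begin{proof}
Let $\kappa=c_0/(2C_1)$ and $\delta=\|v-g\|_{L^2}/\sqrt h$. When $h$ and $\delta$ are small, the measure $\xi=\kappa|v|\lambda$ satisfies $0<\xi(B)\leq C\sqrt h<1$. Take $\psi,E,Z$ from Lemma \ref{lem:room} and define
\begin{equation*}
 \mu=(\nabla\psi)_\sharp\sigma,\qquad\nu=\mu-\kappa v\lambda.
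\end{equation*}
Since $\mu\geq\xi$, we have $0\leq\nu\leq2\mu$, and $\nu$ is a probability measure. Moreover $\nabla\psi=\nabla\psi_0$ a.e.\ outside $E$, $\nabla\psi\in B$ a.e.\ on $E$, and $\sigma(E)\leq\xi(B)$. This proves the last sentence of the proposition. It also shows that
\begin{equation}\label{eq:support}
 \nu\text{-a.e.\ $y$ with $y_1>2$ and $|y|\leq4\sqrt d$ satisfies }(y_1,y_2)=(4,b).
\end{equation}
It remains to prove \eqref{eq:jump}. Let $Q=[-7h,7h]\times[-3,3]\times[-2,2]^{d-2}$, which contains $Q_0$. For a convex function $f$ on $\R^d$ and fixed $x''$, define its \textit{rescaled slice} to be the convex function
\begin{equation*}
 (s,t)\mapsto\frac1h\Big(f(hs,t,x'')-bt-\sum_{j\geq3}q(x_j)\Big).
\end{equation*}
Its gradient is $(\partial_1f,(\partial_2f-b)/h)$, and the rescaled slices of $\Gamma$ equal $G$. We proceed in three steps.

\begin{enumerate}[label=(\alph*)]
\item \textit{The set $E$ nearly avoids $Q$.} Define
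\begin{equation*}
 \omega(y)=\big(1+|y_2-b|/h\big)^{-2/3},\qquad I=\int_E\omega(\nabla\psi)\,d\sigma,
\end{equation*}
and note that $\|\omega\|_{L^2(B)}\leq C\sqrt h$. On $B(0,5\sqrt d)$ we have $\psi=\max\{\Gamma,\chi\}$. There, $\psi$ is 4-Lipschitz in $x_1$ and $\psi-\Gamma$ is $(1+3\sqrt d)$-Lipschitz. If $\psi-\Gamma>1$ somewhere in $[-4,4]^d$, then $E\cap B(0,5\sqrt d)$ contains a ball of fixed radius. For small $h$ this contradicts $\sigma(E)\leq C\sqrt h$.

For $x''\in[-2,2]^{d-2}$ and $|t|\leq4$, the rescaled slice $F$ of $\psi$ therefore satisfies $F(0,t)\leq14+1/h\leq2/h$ when $h$ is small. We apply Lemma \ref{lem:planar} with $N=2/h$ and integrate over $x''$ to get
\begin{equation}\label{eq:one}
 \lambda(E\cap Q)\leq C_1\int_{E\cap[-4,4]^d}\omega(\nabla\psi)\,d\lambda\leq\frac{C_1}{c_0}I.
\end{equation}
Since $\nabla\psi_0:Q_0\to Y_0$ preserves volume, Lemma \ref{lem:room}(iii) gives $\lambda(Z\cap Y_0)\leq\lambda(E\cap Q)$. Lemma \ref{lem:room}(ii) and the Cauchy--Schwarz inequality now give
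\begin{equation}\label{eq:two}
 I\leq\kappa\int_Z|g|\,d\lambda+\kappa\int_B\omega|v-g|\,d\lambda\leq\kappa\lambda(E\cap Q)+C\delta h.
\end{equation}
By the choice of $\kappa$, \eqref{eq:one} and \eqref{eq:two} imply
\begin{equation}\label{eq:small}
 I+\lambda(E\cap Q)\leq C\delta h.
\end{equation}

\item \textit{If the maps are close, their second coordinates agree to within $o(h)$ on most of $Q_0$.} Suppose that no constant $c$ makes \eqref{eq:jump} true for the measures above. Then there is a sequence of parameters and functions $v$ along which $h\to0$, $\delta\to0$, and $\sigma(|T_\sigma^\mu-T_\sigma^\nu|>r)=o(h)$ for every $r>0$. We suppress the index and work in the coordinate system of each term. By \eqref{eq:small}, $T_\sigma^\mu=\nabla\Gamma$ on $Q$ outside a set of volume $o(h)$. The maps are uniformly bounded, so
\begin{equation}\label{eq:conv}
 (T_\sigma^\nu-\nabla\Gamma)(hs,t,x'')\to0\quad\text{in }L^1\big(R\times[-2,2]^{d-2}\big).
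\end{equation}
After passing to a subsequence, the convergence holds in $L^1(R)$ for a.e.\ $x''$.

Fix such an $x''$, and let $\tilde F$ be the rescaled slice of a Brenier potential of $\nu$. By \eqref{eq:support} and Fubini's theorem, we may assume that $\nabla\tilde F=(4,0)$ at a.e.\ point of $A$ where the expression in \eqref{eq:conv} has norm less than one. Hence the set
\begin{equation*}
 \{(s,t)\in A:(4,0)\in\partial\tilde F(s,t)\}
\end{equation*}
has area tending to that of $A$. It consists of minimizers of $\tilde F-4s$, so it is convex and $\tilde F-G$ is constant on it. It eventually contains the segment $\{\frac{13}2\}\times[-\frac52,\frac52]$, because a convex set that misses a point of this segment misses a half-disc of radius $\frac12$ in $A$.

Subtract a constant so that $\tilde F=G$ on this segment. Since $\partial_s\tilde F\to\partial_sG$ in $L^1(R)$, integration in $s$ shows that $\tilde F\to G$ in $L^1([-7,7]\times[-\frac52,\frac52])$. For convex functions, this implies locally uniform convergence in the interior and a.e.\ convergence of the gradients (Theorems 10.8 and 24.5 in \cite{Rockafellar}). In particular, $\partial_t\tilde F\to t$ a.e.\ on $(-2,2)^2$. Writing $\Phi(y)=(y_1,(y_2-b)/h,y'')$ and using \eqref{eq:conv} for the other coordinates, we conclude that
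\begin{equation}\label{eq:rescaled}
 \Phi\big(T_\sigma^\nu(hs,t,x'')\big)\to(s,t,x'')\quad\text{in measure on }(-2,2)^d.
\end{equation}
The limit here equals $\Phi(\nabla\Gamma(hs,t,x''))$.

\item \textit{A test function detects the perturbation.} Let
\begin{equation*}
 \zeta_0(z)=\eta(z_2)_+\big(\tfrac14-|(z_1,z'')|\big)_+,\qquad\zeta=\zeta_0\circ\Phi.
\end{equation*}
Then $0\leq\zeta\leq\omega$, and $\zeta$ vanishes outside $B\cap Y_0$. Up to a null set, $\nabla\psi_0$ maps only $Q_0$ into $Y_0$, so
\begin{equation*}
 \int\zeta\,d\mu\leq\int_{Q_0}\zeta(\nabla\Gamma)\,d\sigma+I.
\end{equation*}
The function $\zeta_0$ is bounded and uniformly continuous, and the density of $\sigma$ is at most $C_0$ on $Q_0$. Thus \eqref{eq:rescaled} gives
\begin{equation*}
 \int\zeta\,d\nu\geq\int_{Q_0}\zeta(T_\sigma^\nu)\,d\sigma=\int_{Q_0}\zeta(\nabla\Gamma)\,d\sigma+o(h).
\end{equation*}
Together with \eqref{eq:small}, these bounds show that $\int\zeta\,d(\mu-\nu)\leq o(h)$. However,
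\begin{equation*}
 \int\zeta\,d(\mu-\nu)=\kappa\int\zeta g\,d\lambda+\kappa\int\zeta(v-g)\,d\lambda\geq\kappa h\int\zeta_0(z)\eta(z_2)\,dz-C\delta h.
\end{equation*}
The last integral is a positive constant, since $\eta$ is nonzero and has mean zero. As $\delta\to0$, this is a contradiction.\qedhere
\end{enumerate}
\end{proof}

\section{Model Description and Approximation Results}

We allow arbitrary features and readouts, so that our lower bound applies to every implementation of mean pooling.

\begin{definition}
A \textit{deep set of latent dimension $m$} is a map $\mu\mapsto\rho(\int\phi\,d\mu)$, where $\phi:B\to\R^m$ is bounded and Borel and $\rho$ is any function. For $\UC\subset\PC(B)$, its best possible error on the LOT embedding is
\begin{equation*}
 e_m(F_\sigma;\UC)=\inf_{\phi,\rho}\ \sup_{\mu\in\UC}\Big\|T_\sigma^\mu-\rho\Big(\int\phi\,d\mu\Big)\Big\|_\sigma,
\end{equation*}
where $\rho$ takes values in $L^2(\R^d,\sigma)$.
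\end{definition}

To use Proposition \ref{prop:lower}, we need a slab that the features nearly miss. There are about $h^{-d}$ essentially different slabs of thickness $h$, and the next lemma shows that far fewer features cannot detect them all.

\begin{lemma}\label{lem:slab}
Let $P$ be the orthogonal projection of $L^2(B)$ onto a subspace of dimension at most $k$, and let $0<h\leq\frac14$. The coordinate system and $|b|\leq\frac12$ can be chosen so that the function \eqref{eq:g} satisfies
\begin{equation*}
 \|Pg\|_{L^2}^2\leq Ckh^{d+1}.
\end{equation*}
\end{lemma}

\begin{proof}
For a unit vector $a$, let $g_{a,b}(y)=\one_B(y)\eta((\langle a,y\rangle-b)/h)$. Extend $f\in L^2(B)$ by zero. The Fourier transform of $b\mapsto\langle f,g_{a,b}\rangle$ has modulus $h|\hat\eta(h\tau)||\hat f(\tau a)|$. Since $|\hat\eta(\tau)|\leq C\min\{1,|\tau|^d\}$, we have $|\hat\eta(\tau)|^2\leq C|\tau|^{d-1}$. Plancherel's theorem and polar coordinates give
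\begin{equation*}
 \int_{S^{d-1}}\int_\R\langle f,g_{a,b}\rangle^2\,db\,da\leq Ch^{d+1}\int_{S^{d-1}}\int_\R|\hat f(\tau a)|^2|\tau|^{d-1}\,d\tau\,da\leq Ch^{d+1}\|f\|_{L^2}^2.
\end{equation*}
Summing over an orthonormal basis of the subspace, we find that the average of $\|Pg_{a,b}\|_{L^2}^2$ over $a\in S^{d-1}$ and $|b|\leq\frac12$ is at most $Ckh^{d+1}$. Choose $(a,b)$ that does no worse than the average, and take $a$ as the second coordinate vector.
\end{proof}

We can now state our main result.

\begin{theorem}\label{thm:main}
Let $d\geq2$, and let $\UC$ be a nonempty open subset of $(\PC(B),W_2)$.
\begin{enumerate}[label=(\alph*)]
\item If $\sigma$ is locally regular, there is a constant $c=c(d,\sigma,\UC)>0$ with the following property. For every $m\geq1$ and every bounded Borel $\phi:B\to\R^m$, there are $\mu,\nu\in\UC$ with
\begin{equation*}
 \int\phi\,d\mu=\int\phi\,d\nu\qquad\text{and}\qquad\sigma\big(|T_\sigma^\mu-T_\sigma^\nu|>c\big)\geq c\,m^{-1/d}.
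\end{equation*}
In particular, $e_m(F_\sigma;\UC)\geq\frac12c^{3/2}\,m^{-1/(2d)}$.
\item If $\sigma$ is regular, then for $m\geq2$,
\begin{equation*}
 e_m(F_\sigma;\UC)\leq e_m(F_\sigma;\PC(B))\leq C(d,\sigma)\,m^{-1/(2d)}\sqrt{\log m}.
\end{equation*}
\end{enumerate}
\end{theorem}

\textbf{Remark:} The model of \cite{DSLOT,MC} consists of shifts and scalings $\mu=(a+r\,\mathrm{Id})_\sharp\bar\mu$, with $r>0$, of a template $\bar\mu\ll\lambda$. Here $T_\sigma^\mu=a+rT_\sigma^{\bar\mu}$, and the $d+1$ features $\phi(y)=(y,|y|^2)$ determine $a$ and $r$. The error on this family is therefore zero. The perturbed model also contains $H_\sharp\bar\mu$ whenever $\|H-\mathrm{Id}\|_{\bar\mu}\leq\gamma$, so by Brenier's theorem it contains the $W_2$-ball of radius $\gamma$ around $\bar\mu$. Part (a) thus applies for every template in $\PC(B)$ and every fixed $\gamma>0$. The two bounds differ by a factor $\sqrt{\log m}$, and we do not know whether this factor is necessary.

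\begin{proof}
We prove the two parts separately.
\begin{enumerate}[label=(\alph*)]
\item The set $\UC$ contains a measure $\bar\mu$ supported on finitely many distinct points $p_1,\dots,p_N$ in the interior of $B$. Choose $\gamma>0$ so that $\UC$ contains the closed ball of radius $2\gamma$ around $\bar\mu$. A Brenier potential of $\bar\mu$ has the form $\max_i\ell_i$, where $\ell_i$ is affine with slope $p_i$. Inside the ball on which the density of $\sigma$ is bounded above and below, choose a closed ball on which one of these functions, say $\ell_1$, is strictly largest. After translating and dilating $\sigma$, we may assume that this ball is $B(0,5\sqrt d)$.

For $r>0$, consider the potential
\begin{equation*}
 \Psi_r=\max\{\ell_1+r\Gamma,\ell_2,\dots,\ell_N\}=\ell_1+r\max\{\Gamma,\Lambda\},\qquad\Lambda=\max_{i\geq2}\frac{\ell_i-\ell_1}r.
\end{equation*}
For all parameters, $|\Gamma(x)|\leq2+3\sqrt d|x|$ and $|\nabla\Gamma|\leq3\sqrt d$. So at every point where $\max_i\ell_i$ has a unique maximizer, $\nabla\Psi_r\to T_\sigma^{\bar\mu}$ as $r\to0$, uniformly in the parameters. We can therefore fix $r>0$ so small that, for all parameters:
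\begin{itemize}
\item $W_2((\nabla\Psi_r)_\sharp\sigma,\bar\mu)\leq\gamma$;
\item $B(p_1,4\sqrt d\,r)$ lies in $B$ and contains no other $p_i$;
\item $\Lambda<\Gamma$ on $B(0,5\sqrt d)$.
\end{itemize}
The hypotheses of Proposition \ref{prop:lower} on $\sigma$ and $\Lambda$ then hold. None of these choices depends on $m$ or $\phi$.

Given $\phi$, let $P$ be the orthogonal projection of $L^2(B)$ onto the span of the constant function and the $m$ coordinates of $y\mapsto\phi(p_1+ry)$. Put $h=c_1m^{-1/d}$, take $g$ from Lemma \ref{lem:slab}, and let $v=g-Pg$. Then
\begin{equation*}
 \int_Bv\,d\lambda=0,\qquad\int_B\phi(p_1+ry)v(y)\,dy=0,\qquad\|v-g\|_{L^2}^2\leq Cc_1^d\,h.
\end{equation*}
If the constant $c_1$ is small enough, Proposition \ref{prop:lower} applies. Let $\mu,\nu$ be the images of its two measures under $y\mapsto p_1+ry$. They lie in $\PC(B)$ and have the same pooled features. They are within $C\sqrt h$ of $(\nabla\Psi_r)_\sharp\sigma$ in total variation, so they lie in $\UC$ when $c_1$ is small. Their OT maps are obtained by applying $y\mapsto p_1+ry$ to the maps in \eqref{eq:jump}, which gives the stated bound. Finally, a deep set with features $\phi$ returns the same output on $\mu$ and $\nu$, so its error on one of them is at least $\frac12\|T_\sigma^\mu-T_\sigma^\nu\|_\sigma$.

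\item We may assume that $m$ is large. For $h=Cm^{-1/d}\leq\frac12$, choose $p_1,\dots,p_m\in B$ so that the balls $B(p_j,h/2)$ cover $B$. Define the soft histogram
\begin{equation*}
 \phi_j(y)=\frac{(h-|y-p_j|)_+}{\sum_k(h-|y-p_k|)_+},\qquad\tilde\mu=\sum_j\Big(\int\phi_j\,d\mu\Big)\delta_{p_j}.
\end{equation*}
Sending $y$ to $p_j$ with probability $\phi_j(y)$ couples $\mu$ to $\tilde\mu$ and moves each point by at most $h$. The map $T_\sigma^{\tilde\mu}$ is a continuous function of the pooled features, and we take it as the readout. By Proposition \ref{prop:upper}, its squared error is at most $Ch\log(1/h)$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Distances and Finite Point Clouds}

The guarantee in \cite{DSLOT} concerns distances, so one might hope that distances are easier to recover than maps. For a distance $D$ on $\PC(B)$, define
\begin{equation*}
 e_m(D;\UC)=\inf_{\phi,\rho}\ \sup_{\mu,\nu\in\UC}\Big|D(\mu,\nu)-\rho\Big(\int\phi\,d\mu,\int\phi\,d\nu\Big)\Big|,
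\end{equation*}
where $\rho$ is now any real function of two feature vectors. This includes the Euclidean distance between the outputs of a deep set.

\begin{corollary}\label{cor:dist}
Let $\sigma$ be regular and let $\UC\subset\PC(B)$ be nonempty and open. For $m\geq2$,
\begin{align*}
 c\,m^{-1/(2d)}&\leq e_m(W_{2,\sigma}^{\mathrm{LOT}};\UC)\leq C\,m^{-1/(2d)}\sqrt{\log m},\\
 c\,m^{-1/d}&\leq e_m(W_2;\UC)\leq C\,m^{-1/d}.
\end{align*}
\end{corollary}

\begin{proof}
For the upper bounds, output $D(\tilde\mu,\tilde\nu)$ with the soft histograms above and use the triangle inequality. For the lower bounds, note that if $\mu,\nu\in\UC$ have the same pooled features, then the pairs $(\mu,\mu)$ and $(\mu,\nu)$ force an error of at least $\frac12D(\mu,\nu)$. Theorem \ref{thm:main}(a) gives the first lower bound.

The second is the usual dimension count. Choose $m+2$ points of $B$ at mutual distance at least $cm^{-1/d}$. Their feature vectors are affinely dependent, so there are probability measures $\alpha,\beta$ on disjoint subsets of these points with the same pooled features. Fix $\bar\mu\in\UC$. For a small $\tau>0$ independent of $m$, both $\mu=(1-\tau)\bar\mu+\tau\alpha$ and $\nu=(1-\tau)\bar\mu+\tau\beta$ lie in $\UC$. Since the Wasserstein-1 distance depends only on the difference of the measures, $W_2(\mu,\nu)\geq W_1(\mu,\nu)=\tau W_1(\alpha,\beta)\geq cm^{-1/d}$.
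\end{proof}

The measures in Theorem \ref{thm:main}(a) have both singular and absolutely continuous parts. The lower bound also holds for the more restricted inputs used in \cite{DSLOT}.

\begin{corollary}\label{cor:clouds}
Let $\sigma$ be locally regular and let $\UC\subset\PC(B)$ be nonempty and open. Every deep set of latent dimension $m$ has worst-case error at least $cm^{-1/(2d)}$ for $F_\sigma$ on each of the following subsets of $\UC$:
\begin{enumerate}[label=(\roman*)]
\item the absolutely continuous measures;
\item the finitely supported measures;
\item the point clouds with equal weights, provided $\rho$ is continuous.
\end{enumerate}
\end{corollary}

\begin{proof}
Take the pair $\mu,\nu$ constructed in Theorem \ref{thm:main}(a), and recall that $F_\sigma$ is continuous and $\UC$ is open. The difference $\mu-\nu$ is absolutely continuous. For (i), replace the common part $\min\{\mu,\nu\}$ by a weakly close absolutely continuous measure of the same mass. This does not change $\mu-\nu$.

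For (ii), partition $B$ into finitely many Borel sets of small diameter. The average of $\phi$ over each set lies in the convex hull of its values there. By Carath\'eodory's theorem, we can replace the restriction of either measure to that set by at most $m+1$ atoms with the same mass and pooled features.

For (iii), sample independently from $\mu$ and from $\nu$. Almost surely the empirical measures converge weakly and their pooled features converge, so the errors converge to the errors on $\mu$ and $\nu$.
\end{proof}

Finally, the sampled representation of \cite{DSLOT} separates the pair in Theorem \ref{thm:main}(a) with few reference samples. For independent $X_1,\dots,X_n\sim\sigma$, a Chernoff bound for the number of samples in $\{|T_\sigma^\mu-T_\sigma^\nu|>c\}$ gives
\begin{equation*}
 \Big(\frac1n\sum_{k=1}^n|T_\sigma^\mu(X_k)-T_\sigma^\nu(X_k)|^2\Big)^{1/2}\geq c\,m^{-1/(2d)}
\end{equation*}
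with probability at least $1-\exp(-cnm^{-1/d})$. Thus $O(m^{1/d})$ evaluations of the OT maps distinguish two measures on which all $m$ pooled features agree. As with all the lower bounds above, the pair is chosen after the features and the clouds may be arbitrarily large. A single classification task, or a fixed finite collection of clouds, may need fewer features.

\begin{thebibliography}{99}

\bibitem{Amir} T.~Amir, S.~Gortler, I.~Avni, R.~Ravina, and N.~Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. In \textit{NeurIPS}, 2023.

\bibitem{Brenier} Y.~Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \textit{Comm. Pure Appl. Math.}, 44:375--417, 1991.

\bibitem{CM} L.~Caffarelli and R.~McCann. Free boundaries in optimal transport and Monge--Amp\`ere obstacle problems. \textit{Ann. of Math.}, 171:673--730, 2010.

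\bibitem{ChenWang} S.~Chen and Y.~Wang. Neural approximation of Wasserstein distance via a universal architecture for symmetric and factorwise group invariant functions. arXiv:2308.00273, 2023.

\bibitem{DM} A.~Delalande and Q.~M\'erigot. Quantitative stability of optimal transport maps under variations of the target measure. arXiv:2103.05934, 2021.

\bibitem{Ismagilov} R.~S. Ismagilov. On $n$-dimensional diameters of compacts in a Hilbert space. \textit{Funct. Anal. Appl.}, 2:125--132, 1968.

\bibitem{JN} F.~John and L.~Nirenberg. On functions of bounded mean oscillation. \textit{Comm. Pure Appl. Math.}, 14:415--426, 1961.

\bibitem{LM} C.~Letrouit and T.~Manole. Sharp stability of Brenier potentials and its link to Poincar\'e inequalities. arXiv:2610.37659, 2026.

\bibitem{DSLOT} S.~Mahan, C.~Moosm\"uller, and A.~Cloninger. Point cloud classification via deep set linearized optimal transport. arXiv:2401.01460, 2024.

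\bibitem{MDC} Q.~M\'erigot, A.~Delalande, and F.~Chazal. Quantitative stability of optimal transport maps and linearization of the 2-Wasserstein space. arXiv:1910.05954, 2019.

\bibitem{MC} C.~Moosm\"uller and A.~Cloninger. Linear optimal transport embedding: Provable Wasserstein classification for certain rigid transformations and perturbations. arXiv:2008.09165, 2020.

\bibitem{OpenAI} OpenAI. Sharp one-third stability of Brenier maps. Preprint, github.com/openai/math, 2026.

\bibitem{ParkKim} Y.~Park and Y.~Kim. Structure-preserving neural approximation of convex, semiconvex, and quasiconvex functions. arXiv:2611.24325, 2026.

\bibitem{Rockafellar} R.~T. Rockafellar. \textit{Convex Analysis}. Princeton University Press, 1970.

\bibitem{SiegelXu} J.~W. Siegel and J.~Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. \textit{Found. Comput. Math.}, 24:481--537, 2024.

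\bibitem{Syed} A.~Syed, A.~Nambiar, and J.~W. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377, 2026.

\bibitem{Villani} C.~Villani. \textit{Optimal Transport: Old and New}. Springer, 2009.

\bibitem{Wagstaff} E.~Wagstaff, F.~B. Fuchs, M.~Engelcke, M.~A. Osborne, and I.~Posner. Universal approximation of functions on sets. arXiv:2107.01959, 2021.

\bibitem{DeepSets} M.~Zaheer, S.~Kottur, S.~Ravanbakhsh, B.~P\'oczos, R.~Salakhutdinov, and A.~Smola. Deep sets. In \textit{NeurIPS}, 2017.

\bibitem{ZweigBruna} A.~Zweig and J.~Bruna. Exponential separations in symmetric neural networks. In \textit{NeurIPS}, 2022.

\end{thebibliography}

\end{document}
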